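# Reward Floors and Randomness in $p$-Mean Regret for Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishna et al. (2025) bound the $p$-mean regret of Explore-Then-UCB under a *reward floor*: every arm must have mean at least about $T^{-1/8}$, where $T$ is the horizon. We determine how far this floor can be lowered. For each $p<0$, we find the worst-case regret of their algorithm, up to factors depending only on $p$, as a function of the number of arms $k$, the horizon, the floor and the exploration period. For fixed $k$, the unchanged algorithm attains the optimal rate $\tilde O(T^{-1/2})$ down to a floor of $T^{-1/2}$ when $-1\le p<0$, and of $T^{-(|p|+1)/(4|p|)}$ when $p<-1$. No exploration period and no additive confidence bonus lowers these exponents. Without a floor, the best rate in this whole family is $\tilde\Theta(T^{-1/3})$, even for Nash regret. The cause is that the index phase erases the randomness of the exploration phase.

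We then consider all algorithms. For $T\ge k^{4|p|+2}$, we determine the minimax regret, up to the same kind of factors, as a function of the floor and the number of random seeds. The floor can be removed exactly when at least $k$ seeds are available.

## 1 Introduction

In a stochastic multi-armed bandit problem, a learner pulls one of $k$ arms in each of $T$ rounds. When each round serves a different person, the average reward is an incomplete measure of performance, because it can hide a few people who are certain to receive a useless option. Welfare functions from social choice theory (Moulin 2004) detect this.

Let $\mu_i$ be the mean of arm $i$, let $\mu^*=\max_i\mu_i$, and let $m_t=\mathbb E[\mu_{I_t}]$ be the expected reward in round $t$. Krishna et al. (2025) introduced the $p$-mean regret

$$R=\mu^*-\Big(\frac1T\sum_{t=1}^T m_t^{\,p}\Big)^{1/p}.$$

At $p=0$ the power mean is the geometric mean, and $R$ is the Nash regret of Barman et al. (2023). For $p\le0$, a single round with $m_t=0$ makes the welfare zero.

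An algorithm can avoid such rounds by randomizing, or by relying on a floor $\mu_i\ge\varepsilon$ for all arms. The Explore-Then-UCB algorithm of Krishna et al. does both. It samples arms uniformly for a fixed period and then runs UCB, and its analysis assumes $\varepsilon=\tilde\Omega(\sqrt k\,T^{-1/8})$. Since the first phase already randomizes the later pulls, one might expect the floor to be an artifact of the proof.

We show that a floor is needed, though a much lower one suffices. Consider two arms that always pay $\Delta$ and $0$. After exploration, different runs have pulled the worse arm different numbers of times. UCB favors less-pulled arms, so the runs that are behind catch up. Whenever the run that is furthest ahead pulls the worse arm, *every* run pulls it, and the person served in that round has expected reward zero. We call this *synchronization*. Table 1 summarizes its consequences.

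**Table 1: Summary of results for fixed $k$ and $q=-p$.** The last three columns give the lowest floor at which regret $\tilde O(T^{-1/2})$ is achievable. Logarithmic factors multiplying powers of $T$ are omitted.

| $p$-range | Regret bound of Krishna et al. (floor $T^{-1/8}$) | Explore-Then-UCB, or the best additive bonus | Best algorithm with fewer than $k$ seeds | Best algorithm with $k$ seeds |
|---|---|---|---|---|
| $p=0$ | $T^{-1/2}$ | $e^{-\mathrm{polylog}\,T}$ | $e^{-\sqrt T}$ | $0$ |
| $-1\le p<0$ | $T^{-1/4}$ | $T^{-1/2}$ | $T^{-1/(2q)}$ | $0$ |
| $p<-1$ | $T^{-1/(4q)}$ | $T^{-(q+1)/(4q)}$ | $T^{-1/(2q)}$ | $0$ |

## 2 Our Contributions

Later work removed the floor by changing the algorithm (Section 3). To our knowledge, it was not known whether a change was necessary, what floor the original algorithm needs, or how much randomness can replace a floor. We answer these questions.

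- **The exact regret of Explore-Then-UCB** (Theorem 6). We prove matching bounds for every exploration period when $p<0$. For Nash regret they match for every period of at least $\sqrt{kT}$, which includes the original one. For fixed $k$, they improve the original rates $T^{-1/4}$ and $T^{-1/(4|p|)}$ to $T^{-1/2}$, under a weaker assumption.
- **A barrier for all additive bonuses** (Theorem 6 and Corollary 7). Up to logarithms, the same lower bound holds for every index $\hat\mu_i+b_t(n_i)$ with $b_t$ nonincreasing. This covers UCB1, MOSS and greedy selection. Without a floor, none of them beats $T^{-1/3}$ after a fixed period of uniform exploration.
- **The minimax trade-off between floor and randomness** (Theorem 8). There are three regimes: one seed, between $2$ and $k-1$ seeds, and at least $k$ seeds. In particular, $\lceil\log_2k\rceil$ random bits are necessary and sufficient to remove the floor. For $-1<p\le0$, even a deterministic algorithm tolerates a far lower floor than any additive bonus.

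## 3 Related Work

**Nash and $p$-mean regret.** Barman et al. (2023) show that plain UCB can have Nash regret close to $1$. Their example does not involve a random exploration phase. They obtain Nash regret $\tilde O(\sqrt{k/T})$ with a bonus that scales with the empirical mean. Sarkar, Pandey and Ray Chowdhury (2025) keep the additive bonus and end exploration at a data-dependent time, obtaining $\tilde O(\sqrt{k^{|p|+1}/T})$ for $p<0$ without a floor. Theorem 6 shows that one cannot do without both of these changes.

Sarkar, Dutta and Ray Chowdhury (2026) establish the rate $\tilde\Theta(\sqrt{k^{\max(1,|p|)}/T})$ for sub-Gaussian rewards with unlimited randomness. Their lower bound uses Gaussian arms, so it does not apply to the $[0,1]$ rewards studied here.

**Reward floors.** Ghosh (2026) studies a trajectory-wise Nash regret and observes that it requires a positive floor. His algorithm is deterministic, and his bound implies Nash regret $O(\sqrt{k\log T/T}+k\log T\log(1/\varepsilon)/T)$. The one-seed case of Theorem 8 sharpens this consequence, extends it to $p<0$, and proves a matching lower bound in $\varepsilon$.

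**Other related work.** The algorithms for Theorem 8 use three known devices. Stopping when a total reward crosses a threshold is from Barman et al. (2023). Pairing exploratory pulls with pulls of an "anchor" arm is from Sarkar, Dutta and Ray Chowdhury (2026). Bonuses of order $\sqrt T/n$ appear in Simchi-Levi, Zheng and Zhu (2022). Limited randomness has also been studied in adaptive data analysis (Cohen et al. 2026).

## 4 Preliminaries

There are $k\ge2$ arms with rewards in $[0,1]$, and $T\ge\max\{k,3\}$. We assume $\mu^*>0$, since otherwise the regret is zero. An instance has *floor* $\varepsilon\in[0,1/4]$ if all its means are at least $\varepsilon$. We write $\mathcal R_\varepsilon$ for the supremum of an algorithm's regret over such instances. Algorithms may depend on $k,T,p$ and $\varepsilon$.

The *count* of an arm in round $t$ is its number of pulls before that round. We regard each arm's rewards as drawn in advance.

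Let $A=\mu^*-\frac1T\sum_tm_t$ be the average regret. The power mean inequality gives $R\ge A$. For $0<p\le1$, the inequality $u^p\ge u$ on $[0,1]$ and Bernoulli's inequality give $R\le A/p$, so no floor is needed in that range. From now on we fix $q=-p\ge0$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors that depend only on $q$.

Put

$$\ell=\log T,\qquad \delta=\sqrt{k\ell/T},\qquad w(z)=1+\int_1^{\max\{1,z\}}u^{q-1}\,du .$$

Thus $w(z)\asymp1+z^q$ for $q>0$, and $w(z)=1+\log^+z$ for $q=0$. We use the conventions $1/0=\infty$ and $w(\infty)=\infty$.

The first lemma reduces $p$-mean regret to counting rounds of low expected reward.

**Lemma 1.**

(a) For $a\ge1$ and $z\ge0$, we have $w(az)\le a^{q+1}w(z)$.

(b) If $z\ge3/2$ and $m_t\le\mu^*/z$ in at least $s\ge1$ rounds, then $R\gtrsim\mu^*\min\{1,s\,w(z)/T\}$.

(c) For every $K\ge1$,
$$R\le K^{q+1}A+\frac{\mu^*}{T}\sum_{t:\,m_t<\mu^*/K}w(\mu^*/m_t).$$

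We also use two tail bounds. Let $Y$ be a sum of $n$ independent $[0,1]$ variables, each of mean $\mu$. Since $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$,

$$\Pr(Y\ge y)\le e^{2n\mu-y},\qquad \Pr(Y\le y)\le e^{y-n\mu/2}.\tag{1}$$

## 5 Explore-Then-UCB and Additive-Bonus Algorithms

We study the following family.

> **Algorithm 1: Additive-bonus algorithm**
>
> **Parameters:** an exploration period $L\in\{0,\dots,T\}$ and nonincreasing functions $b_t:\{1,2,\dots\}\to\mathbb R$.
>
> **Phase I** ($t\le L$). Pull an independent, uniformly random arm.
>
> **Phase II** ($t>L$). Pull an arm maximizing $\hat\mu_i+b_t(n_i)$, where $n_i$ is its count and $\hat\mu_i$ its empirical mean. Unpulled arms have index $+\infty$. Ties go to an arm of smallest count. Remaining ties are broken arbitrarily, possibly at random.

Explore-Then-UCB is the case $b_t(n)=4\sqrt{\ell/n}$, and for it our results hold under any tie-breaking rule. Other choices give UCB1 (Auer, Cesa-Bianchi and Fischer 2002), MOSS (Audibert and Bubeck 2009) and greedy selection.

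Let $c_0=\min\{1/3,\sqrt{q/2}\}$ for $q>0$, and $c_0=1/3$ for $q=0$. Sections 5 and 6 use the following condition.

**Assumption 1.** We have $\delta\le c_0^2/36$. That is, $T$ is at least a constant multiple of $k\log T$.

### Regret Analysis

For the upper bound, let $G$ be the event that, for all $i$ and all $1\le n\le T$, the average of the first $n$ rewards of arm $i$ is within $2\sqrt{\ell/n}$ of $\mu_i$. The next lemma is the standard UCB argument, which Krishna et al. also use.

**Lemma 2.** We have $\Pr(G)\ge1-T^{-2}$. On $G$, if Explore-Then-UCB pulls arm $i$ in Phase II at count $n\ge1$, then $\mu^*-\mu_i\le6\sqrt{\ell/n}$. Consequently $A\le L/T+14\delta$.

For the lower bound, let $\mathcal I(\Delta)$, with $0<\Delta\le1-\varepsilon$, be the instance in which arm $1$ always pays $\varepsilon+\Delta$ and the *bad* arms $2,\dots,k$ always pay $\varepsilon$. A *run* is a sequence of $T$ pulls that has positive probability. For an integer $n\ge1$, let $E_n$ be the event that each of the arms $2,\dots,k$ is pulled at most $n$ times in Phase I.

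**Lemma 3 (Synchronization).** Consider an additive-bonus algorithm on $\mathcal I(\Delta)$. If some run in $E_n$ makes at least $2(k-1)n$ bad pulls, then there are $(k-1)n$ rounds in which every run in $E_n$ pulls a bad arm.

UCB satisfies this hypothesis whenever the gap is small.

**Lemma 4 (UCB keeps exploring).** Let $L\le kn$, $16kn\le T$ and $\Delta\le\frac12\sqrt{\ell/n}$. Then every run of Explore-Then-UCB on $\mathcal I(\Delta)$ makes at least $2(k-1)n$ bad pulls.

A different bonus could avoid synchronization by abandoning the bad arms early. However, an additive index compares arms only through the differences of their empirical means. It must then also abandon an unlucky optimal arm with mean $1/2$.

**Lemma 5 (Stopping early is costly).** Let $n\ge9$, $16kn\le T$ and $\Delta=1/(18\sqrt n)$. Suppose that some run of an additive-bonus algorithm on $\mathcal I(\Delta)$ makes fewer than $2(k-1)n$ bad pulls. Then on some instance with floor $1/4$, the algorithm has $A\ge c\,\Delta\Pr(E_n)$, where $c>0$ is universal.

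Lemmas 1–5 are proved in Appendix A.

## 6 Regret Analysis of Additive-Bonus Algorithms for $p\le0$

The regret has one term for each phase. With $\kappa=\min\{k,1/\varepsilon\}$, define

$$P(L)=\min\Big\{1,\frac{L\,w(\kappa)}T\Big\},\qquad F(\mu)=\min\Big\{\mu,\frac{\delta^2}{\mu}\,w\Big(\frac\mu\varepsilon\Big)\Big\},\qquad S(\theta)=\sup_{0<\mu\le\theta}F(\mu).$$

Let $\theta_L=\min\{1,\sqrt{k\ell/L}\}$, which is the order of the smallest gap that Phase I resolves. We have $\theta_L\ge\delta$ and $F(\delta)=\delta$. Together with Lemma 1(a), this gives

$$S(\theta_L)\ge\delta,\qquad S(a\theta)\le a^{q+1}S(\theta)\quad\text{for }a\ge1.\tag{2}$$

Finally, set $\bar L=L$ if $q>0$, and $\bar L=\max\{L,\sqrt{kT}\}$ if $q=0$.

**Theorem 6.** Under Assumption 1, the following hold for every exploration period $L$ and floor $\varepsilon$.

(i) Explore-Then-UCB satisfies
$$P(L)+S(\theta_{\bar L})\ \lesssim\ \mathcal R_\varepsilon\ \lesssim\ P(L)+S(\theta_L).$$

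(ii) Every additive-bonus algorithm satisfies
$$\mathcal R_\varepsilon\ \gtrsim\ P(L)+\ell^{-1-q/2}\,S(\theta_{\bar L}).$$

**Proof of the upper bound.** In Phase I, $m_t\ge\max\{\mu^*/k,\varepsilon\}$, so $\mu^*/m_t\le\kappa$.

Call arm $i$ *poor* if $\mu_i<\mu^*/2$. Call a round $t>L$ *low* if $m_t<\mu^*/4$. In a low round, a poor arm is pulled with probability greater than $1/2$. By Lemma 2, on $G$ a poor arm is pulled in Phase II only at counts below $144\ell/(\mu^*)^2$.

*When $\mu^*\ge24\theta_L$.* Here $\theta_L<1$, so $L/(4k)\ge144\ell/(\mu^*)^2$. By (1), every arm receives more than $L/(4k)$ pulls in Phase I, except with probability at most $ke^{-L/(4k)}\le T^{-2}$. So with probability at least $1-2T^{-2}>1/2$, no poor arm is pulled in Phase II. Hence there are no low rounds.

*When $\mu^*<24\theta_L$.* On $G$, Phase II contains at most $145k\ell/(\mu^*)^2$ poor pulls. In each low round, the probability that $G$ holds and a poor arm is pulled exceeds $1/4$. Hence there are at most $580k\ell/(\mu^*)^2$ low rounds, and $m_t\ge\varepsilon$ in each of them.

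Lemma 1(c) with $K=4$ and Lemma 2 now give

$$R\lesssim\delta+\frac{L\,w(\kappa)}T+\mathbf 1\{\mu^*<24\theta_L\}\,\frac{\delta^2}{\mu^*}\,w\Big(\frac{\mu^*}\varepsilon\Big).$$

Since also $R\le\mu^*\le1$, we obtain $R\lesssim\delta+P(L)+S(24\theta_L)$. The bound follows from (2). ∎

**Proof of the lower bounds.** Write $\theta=\theta_{\bar L}$.

*Step 1: Phase I.* On $\mathcal I(1-\varepsilon)$, every round $t\le L$ has
$$m_t=\varepsilon+(1-\varepsilon)/k\le\min\{5/8,\,2/\kappa\}.$$
Lemma 1(a) and (b) give $\mathcal R_\varepsilon\gtrsim P(L)$.

Suppose $c_0\theta<6\delta$. Assumption 1 gives $\theta<1$, and hence
$$\bar L/T=\delta^2/\theta^2>c_0^2/36\ge\sqrt{k/T}.$$
So $\bar L=L$ and $P(L)\gtrsim1\ge S(\theta)$, which finishes this case. From now on assume $6\delta\le c_0\theta$.

*Step 2: choice of scale.* Fix $\mu\in[6\delta,c_0\theta]$ and put $n=\lceil\ell/\mu^2\rceil\le2\ell/\mu^2$. Then

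$$16kn\le T,\qquad n\ge c_0^{-2}\max\{\ell,\bar L/k\}\ge9\max\{\ell,\bar L/k\}.$$

By (1) and $k\le e^\ell$,
$$\Pr(E_n^c)\le e^{\ell+2L/k-n}\le\eta:=e^{-n/2}\le1/4.$$
We also have

$$\frac{kn}{T}\,w(1/\eta)\gtrsim1.\tag{3}$$

Indeed, for $q>0$ we have $n\ge2\ell/q$, so $w(1/\eta)\ge w(T^{1/q})\gtrsim T$. For $q=0$ we have $w(1/\eta)\ge n/2$ and $n\ge9\sqrt{T/k}$.

*Step 3: choice of gap.* For (i), choose $\Delta\in[\mu/4,\mu/3]$ outside the finite set of differences $4\sqrt{\ell/j}-4\sqrt{\ell/j'}$ with $1\le j,j'\le T$. On $\mathcal I(\Delta)$, ties then occur only between arms of equal count, so every tie-breaking rule conforms to Algorithm 1. Since $\mu/3\le\frac12\sqrt{\ell/n}$, Lemma 4 shows that the hypothesis of Lemma 3 holds.

For (ii), take $\Delta=1/(18\sqrt n)$, so that $\mu/(26\sqrt\ell)\le\Delta\le\mu$. Either the hypothesis of Lemma 3 holds, or Lemma 5 gives $\mathcal R_\varepsilon\gtrsim\Delta$.

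*Step 4: the cost of synchronization.* We claim that in every case

$$\mathcal R_\varepsilon\gtrsim\Delta\min\Big\{1,\frac{kn}T\,w\Big(\frac\Delta\varepsilon\Big)\Big\}.\tag{4}$$

This is immediate if Lemma 5 applies. Otherwise, Lemma 3 gives at least $kn/2$ rounds with $m_t\le\varepsilon+\Delta\eta$ on $\mathcal I(\Delta)$.

- If $\Delta<2\varepsilon$, then $w(\Delta/\varepsilon)\lesssim1$, and (4) follows from $R\ge A\ge\frac38\Delta kn/T$.
- If $\Delta\ge2\varepsilon$, put $z=(\varepsilon+\Delta)/(\varepsilon+\Delta\eta)$. Then $z\ge2$ and $z\ge\frac12\min\{\Delta/\varepsilon,1/\eta\}$. So (4) follows from Lemma 1(a), Lemma 1(b) and (3).

*Step 5: conclusion.* Since $kn/T\ge\delta^2/\mu^2$, Lemma 1(a) shows that the right side of (4) is at least $(\Delta/\mu)^{q+2}F(\mu)$. This is $\gtrsim F(\mu)$ in case (i), and $\gtrsim\ell^{-1-q/2}F(\mu)$ in case (ii).

For $\mu'\le6\delta$ we have $F(\mu')\le6\delta\le36F(6\delta)$. Hence the supremum of $F$ over $[6\delta,c_0\theta]$ is at least $S(c_0\theta)/36$, which is $\gtrsim S(\theta)$ by (2). ∎

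### Explicit rates

For $\delta\le\theta\le1$,

$$S(\theta)\asymp\delta+\min\{\theta,V(\theta)\},\qquad
V(\theta)=\begin{cases}\delta\sqrt{1+\log^+(\delta/\varepsilon)},&q=0,\\[2pt] \delta\,(\delta/\varepsilon)^{q/(2-q)},&0<q\le1,\\[2pt] \delta^2\theta^{q-1}\varepsilon^{-q},&q>1.\end{cases}\tag{5}$$

To verify this for $q>0$, note that
$$F(\mu)\asymp\min\{\mu,\delta^2/\mu\}+\min\{\mu,\delta^2\mu^{q-1}\varepsilon^{-q}\}.$$
The first term has supremum $\delta$. The second is increasing when $q>1$. When $q\le1$, it equals $\mu$ up to $\mu=V$ and is nonincreasing afterwards.

For $q=0$, we have $F(\mu)=\mu$ on $[\delta,V]$. For $\mu>V$, the inequality $w(\mu/\varepsilon)\le w(\delta/\varepsilon)+\mu/\delta$ gives $F(\mu)\le V+\delta$.

**Corollary 7.** Fix $k$, and allow constants to depend on it.

(i) With the exploration periods of Krishna et al., Explore-Then-UCB has
$$\mathcal R_\varepsilon\asymp\delta+\min\{\sqrt\delta,V(\sqrt\delta)\}.$$

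(ii) With the best exploration period, it has
$$\mathcal R_\varepsilon\asymp\delta+\min\{\delta^{2/3},V^*\},\qquad V^*=\begin{cases}V,&q\le1,\\ \delta^2\varepsilon^{-2q/(q+1)},&q>1.\end{cases}$$

(iii) No additive-bonus algorithm improves on (ii) by more than a factor $O(\ell^{1+q/2})$.

**Proof.** For fixed $k$ we have $P(L)\asymp L/T$. The original periods are $16\sqrt{T\ell/k^q}$ for $q>0$ and $16\sqrt{kT\ell/\log k}\ge\sqrt{kT}$ for $q=0$. So $\bar L=L$, $L/T\asymp\delta$ and $\theta_L\asymp\sqrt\delta$. This proves (i).

By (2), both bounds in Theorem 6(i) have the order of $\delta^2/\theta^2+S(\theta)$, with $\theta=\theta_{\bar L}$ and $\theta=\theta_L$ respectively. As $L$ varies, $\theta_L$ comes within a factor $2$ of every point of $[\delta,1]$. By (5), it remains to minimize $\delta^2/\theta^2+\theta$ and $\delta^2/\theta^2+V(\theta)$ over this interval.

The first has minimum of order $\delta^{2/3}$. For $q\le1$, the second is minimized at $\theta=1$. For $q>1$, its two terms move in opposite directions and both equal $V^*$ at $\theta=\varepsilon^{q/(q+1)}$. This point lies in $[\delta,1]$ whenever $V^*\le1$, which is the only case that matters. This proves (ii), and (iii) follows from Theorem 6(ii). ∎

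**Remark 1.** For $q>1$, put $\varepsilon^*=\delta^{(q+1)/(2q)}$. Then
$$V(\sqrt\delta)=\delta\,(\varepsilon^*/\varepsilon)^q,\qquad V^*=\delta\,(\varepsilon^*/\varepsilon)^{2q/(q+1)}.$$
So the original period attains regret $O(\delta)$ down to the floor $\varepsilon^*$, and every additive-bonus algorithm loses a power of $T$ when the floor is polynomially smaller. For $0<q\le1$ the same holds with $\varepsilon^*=\delta$. For $q=0$, regret $\tilde O(\delta)$ is attainable exactly when $\log(1/\varepsilon)$ is polylogarithmic in $T$. When $q\le1$, the choice $L=0$ already attains these thresholds.

**Remark 2.** At $\varepsilon=0$ and fixed $k$, the original periods give regret $\Theta((\log T/T)^{1/4})$, and the best period gives $\Theta((\log T/T)^{1/3})$. For $q>0$ and general $k$, Theorem 6 shows that the best period gives regret $\asymp\min\{1,(k^{q+1}\log T/T)^{1/3}\}$.

## 7 Regret Analysis of Algorithms with $N$ Seeds

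Explore-Then-UCB needs a floor because it loses its randomness. We now determine how much randomness an arbitrary algorithm needs.

An *$N$-seed algorithm* draws one of at most $N$ deterministic algorithms, from any distribution, and runs it. An algorithm that uses at most $b$ random bits is a $2^b$-seed algorithm. Let $\mathcal M_N$ be the infimum of $\mathcal R_\varepsilon$ over $N$-seed algorithms. Put

$$x=\frac{k\,w(1/\varepsilon)}T,\qquad \psi(x)=\begin{cases}x\log(e/x),&x\le1,\\1,&x>1.\end{cases}$$

**Theorem 8.** If $N=1$ or $T\ge k^{4q+2}$, then

$$\mathcal M_N\asymp\sqrt{\frac kT}+\begin{cases}\psi(x),&N=1,\\ \min\{1,x/N\},&2\le N<k,\\ 0,&N\ge k.\end{cases}$$

In particular, without a floor, $k-1$ seeds force constant regret at every horizon, while $k$ seeds give the average-regret rate at long horizons. We prove the lower bounds here and the upper bounds in Appendix B.

**Proof of the lower bounds.** For $T\ge k\ge2$, every algorithm has $A\ge c\sqrt{k/T}$ on some Bernoulli instance with means in $[1/2,3/4]$, where $c>0$ is universal (Auer, Cesa-Bianchi, Freund and Schapire 2002, Theorem 5.1 and its proof). This gives the first term.

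*When $N<k$.* Let $s=\lfloor(k-1)/N\rfloor\ge k/(2N)$. Suppose every arm always pays $\varepsilon$. In the first $s$ rounds, the $N$ deterministic algorithms together pull at most $k-1$ distinct arms. Change an untouched arm so that it always pays $1$. The first $s$ pulls are unchanged, so $m_t=\varepsilon$ for $t\le s$. Lemma 1(b) gives $R\gtrsim\min\{1,x/N\}$.

*When $N=1$.* Let $y=\min\{x,1\}\ge1/T$. Run the algorithm on $\mathcal I(1/2-\varepsilon)$. Let $j$ be a least-pulled bad arm, and let $n$ be its number of pulls.

Suppose $n\ge\frac14\log(e/y)$. At least $(k-1)n$ rounds have $m_t=\varepsilon$, so Lemma 1 gives $R\gtrsim\min\{1,nx\}\gtrsim\psi(x)$.

Otherwise $n<\frac14\log(e/y)\le T/4$. Change arm $j$ so that it pays $\varepsilon$ with probability $1/4$ and pays $1$ otherwise. Every other arm now has gap at least $1/4$. With probability $4^{-n}\ge\sqrt{y/e}$, the first $n$ rewards of arm $j$ equal $\varepsilon$, and then the whole run is unchanged. Hence
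$$R\ge A\ge\tfrac3{16}\sqrt{y/e}\gtrsim\psi(x).\qquad∎$$

## 8 Conclusion

The floor assumed by Krishna et al. can be lowered substantially, and above the new threshold their algorithm has the optimal dependence on $T$, up to logarithms, for every fixed $p\le0$. Below it, synchronization defeats every fixed exploration period and every additive bonus. An algorithm that retains $\lceil\log_2k\rceil$ random bits needs no floor.

Three questions remain open. Our Nash regret bounds need not match for an individual period $L<\sqrt{kT}$. Theorem 8 does not cover short horizons when $N\ge2$. Finally, the synchronizing instances have constant rewards, so our lower bounds do not address models in which every arm is guaranteed to be noisy.

## Appendix A: Proofs of the Supporting Lemmas

**Proof of Lemma 1.** For $z\ge1$, let $h(z)=w(z)-1$. Then $h(az)=h(a)+a^qh(z)$ and
$$1+h(a)\le1+(a-1)a^q\le a^{q+1}.$$
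This proves (a) for $z\ge1$. For $z<1$, use $w(az)\le w(a)$.

Let $\Phi=\frac1T\sum_th(\mu^*/m_t)$, whose terms are nonnegative. Then $R=\mu^*f(\Phi)$, where $f(y)=1-(1+qy)^{-1/q}$ for $q>0$ and $f(y)=1-e^{-y}$ for $q=0$. The function $f$ is increasing and concave, with $f(0)=0$ and $f'(0)=1$. Therefore
$$f(1)\min\{1,y\}\le f(y)\le y.$$

For $z\ge3/2$, we have $h(z)\ge\log(3/2)$, so $h(z)\ge w(z)/4$. This gives (b). For $1\le z\le K$,
$$h(z)=\int_1^zu^{q+1}u^{-2}\,du\le K^{q+1}(1-1/z).$$
Applying this to the rounds with $m_t\ge\mu^*/K$ gives (c). ∎

**Proof of Lemma 2.** Hoeffding's inequality and a union bound give $\Pr(G^c)\le2kT\cdot T^{-8}\le T^{-2}$.

On $G$, an optimal arm always has index at least $\mu^*$, while arm $i$ at count $n\ge1$ has index at most $\mu_i+6\sqrt{\ell/n}$. This proves the second claim.

If arm $i$ is pulled $T_i$ times in total, then on $G$ its Phase II gaps sum to at most $1+12\sqrt{\ell T_i}$. The Cauchy–Schwarz inequality gives
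$$A\le L/T+k/T+12\delta+T^{-2}\le L/T+14\delta.\qquad∎$$

**Proof of Lemma 3.** Define the *priority* of an arm as the pair (index, minus count), ordered lexicographically. Phase II pulls an arm of highest priority. On $\mathcal I(\Delta)$, an arm's priority in a given round depends only on whether it is bad and on its count, and it decreases with the count.

In particular, a bad pull in Phase II goes to a least-pulled bad arm. So in a run in $E_n$, no bad arm exceeds $n$ pulls until all have $n$. From then on their counts differ by at most one. Thus, once such a run has made $B\ge(k-1)n$ bad pulls, its smallest bad count is exactly $\lfloor B/(k-1)\rfloor$.

Let $B_t$ be the maximum, over runs in $E_n$, of the number of bad pulls in rounds $1,\dots,t$. The increments of $B_t$ are $0$ or $1$. Also $B_L\le(k-1)n$ and $B_T\ge2(k-1)n$. Hence there are at least $(k-1)n$ rounds $t>L$ with
$$B_{t-1}\ge(k-1)n\qquad\text{and}\qquad B_t=B_{t-1}+1.$$

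Fix such a round and write $B=B_{t-1}$. Some run in $E_n$ enters round $t$ with $B$ bad pulls and makes another. So a bad arm at count $\lfloor B/(k-1)\rfloor\ge1$ has priority at least that of arm $1$ at count $t-1-B$. The inequality is strict, because at equal positive counts their indices differ by $\Delta$.

Every other run in $E_n$ enters round $t$ with at most $B$ bad pulls. It therefore has a bad arm of count at most $\lfloor B/(k-1)\rfloor$, while arm $1$ has count at least $t-1-B$. By monotonicity, that bad arm has strictly higher priority than arm $1$. So this run also pulls a bad arm. ∎

**Proof of Lemma 4.** Suppose a run makes fewer than $2(k-1)n$ bad pulls. Then some bad arm has count below $2n$ throughout, so its index always exceeds $\varepsilon+2\sqrt2\sqrt{\ell/n}$. At any count of at least $4n$, arm $1$ has index at most $\varepsilon+\frac52\sqrt{\ell/n}$, which is smaller. So arm $1$ is pulled at most $4n$ times in Phase II. This gives
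$$T\le L+4n+2(k-1)n\le4kn,$$
a contradiction. ∎

**Proof of Lemma 5.** Let $D=2(k-1)n$, and fix a run on $\mathcal I(\Delta)$ with fewer than $D$ bad pulls. Call a round *exceptional* if this run pulls a bad arm in it. There are fewer than $D$ exceptional rounds.

In a non-exceptional round $t>\max\{L,D\}$, arm $1$ has count at least $t-D$ and is chosen over a bad arm of count below $2n$. Therefore

$$b_t(2n)\le\Delta+b_t(t-D).\tag{6}$$

Now consider a second instance. Arm $1$ always pays $\frac12-\Delta$, arm $2$ is Bernoulli with mean $\frac12$, and every other arm always pays $\frac12-3\Delta$. All means are at least $1/4$. Let $U$ be the event that, for every $j\in[2n,6n]$, the first $j$ rewards of arm $2$ have average below $\frac12-3\Delta$.

*The event $U$ has constant probability.* Let $Z_j$ be the sum of the first $j$ rewards of arm $2$, minus $j/2$. Since $3\Delta\cdot6n=\sqrt n$, the event $U$ holds if
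$$Z_{2n}\le-3\sqrt n\qquad\text{and}\qquad\max_{2n\le j\le6n}|Z_j-Z_{2n}|<2\sqrt n.$$
These two events are independent. The second has probability at least $3/4$ by Kolmogorov's inequality. The probability of the first is positive for each $n\ge9$, and has a positive limit by the central limit theorem. So $\Pr(U)\ge2c$ for a universal $c>0$.

*On $U\cap E_n$, arm $2$ is pulled at most $6n$ times.* Suppose it is pulled at count $6n$. Every arm $i\ge3$ must then have count above $6n$, since otherwise its index would be strictly larger. So arms $2,\dots,k$ have already received $4n(k-1)=2D$ pulls at counts in $[2n,6n)$. On $E_n$, all of these are in Phase II.

Among the last $D$ of these pulls, at least one falls in a non-exceptional round $t$. At least $D$ earlier pulls avoided arm $1$, so $t>D$ and arm $1$ has count below $t-D$. By (6), its index is at least
$$\tfrac12-\Delta+b_t(t-D)\ge\tfrac12-2\Delta+b_t(2n).$$
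The arm actually pulled has index at most $\frac12-3\Delta+b_t(2n)$, a contradiction.

The event $U$ depends only on the rewards and $E_n$ only on the Phase I choices, so they are independent. Every arm other than arm $2$ has gap at least $\Delta$. Hence
$$A\ge\Pr(U)\Pr(E_n)\,\Delta\,(1-6n/T)\ge c\,\Delta\Pr(E_n).\qquad∎$$

## Appendix B: Upper Bounds for Algorithms with $N$ Seeds

### When $N=1$

Let $Y_{i,n}$ be the sum of the first $n$ rewards of arm $i$, and let $*$ denote an optimal arm. Set $\beta=\sqrt{T/k}$ and fix $\lambda\in(0,\infty]$. The deterministic algorithm $\mathrm{Index}(\lambda)$ pulls an arm maximizing

$$U_i(n_i)=\frac{\min\{Y_{i,n_i}+\beta,\ 2Y_{i,n_i}+\lambda\}}{n_i},\qquad U_i(0)=\infty,$$

with ties broken by arm number. Let $\xi=(\mu^*-\min_{n\le T}U_*(n))^+\in[0,\mu^*]$.

**Lemma 9.** On any instance with at most $k$ arms, $\mathrm{Index}(\lambda)$ satisfies
$$\mathbb E\xi\le e^{-\lambda/2}+\frac1{8\beta},\qquad A\le e^{-\lambda/2}+3\sqrt{k/T}.$$

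**Proof.** The process $\exp(n\mu^*/2-Y_{*,n})$ is a supermartingale, because $e^{-u}\le1-u/2$ on $[0,1]$. By Ville's maximal inequality, $2Y_{*,n}+\lambda\ge n\mu^*$ for all $n$, except with probability at most $e^{-\lambda/2}$.

For $y>0$, Hoeffding's lemma shows that $\exp\big(8y(n(\mu^*-y)-Y_{*,n})\big)$ is a supermartingale. So $Y_{*,n}+\beta\ge n(\mu^*-y)$ for all $n$, except with probability at most $e^{-8\beta y}$. Thus $\Pr(\xi>y)\le e^{-\lambda/2}+e^{-8\beta y}$. Integrating over $y\in[0,1]$ bounds $\mathbb E\xi$.

Whenever arm $i$ is pulled at count $n$,

$$\min\{Y_{i,n}+\beta,\ 2Y_{i,n}+\lambda\}\ge n(\mu^*-\xi).\tag{7}$$

Applying (7) to the last pull of each arm shows that the total reward is at least $T(\mu^*-\xi)-k(1+\beta)$. The expected total reward is $\sum_tm_t$. Hence $A\le\mathbb E\xi+k(1+\beta)/T$, which gives the second bound. ∎

We may assume $x\le1$, since $R\le1$. Take $\lambda=2\log(e/x)\ge2$. By Lemma 9, both $\mathbb E\xi$ and $A$ are $\lesssim x+\sqrt{k/T}$. If $\mu^*\le8\,\mathbb E\xi$, the trivial bound $R\le\mu^*$ suffices. Otherwise, Markov's inequality gives $\Pr(\xi\le\mu^*/2)\ge3/4$.

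Call arm $i$ *weak* if $\mu_i\le\mu^*/16$. On $\{\xi\le\mu^*/2\}$, inequality (7) allows a weak arm to be pulled at count $n$ only if $Y_{i,n}\ge n\mu^*/4-\lambda/2$. By (1), this has probability at most $\min\{1,e^{\lambda/2-n\mu^*/8}\}$. Summing over $n\ge0$ and over arms,

$$\sum_t\Pr(I_t\text{ is weak},\ \xi\le\mu^*/2)\le k(4\lambda+9)/\mu^*.$$

A round with $m_t<\mu^*/32$ contributes more than $1/4$ to the left side. So there are $O(k\lambda/\mu^*)$ such rounds, and $\mu^*/m_t\le1/\varepsilon$ in each. Lemma 1(c) with $K=32$ gives
$$R\lesssim A+\lambda x\lesssim\sqrt{k/T}+\psi(x).$$

### When $N\ge2$

Both remaining cases begin with a screening stage. A *global sweep* pulls every arm once. In this subsection, $Y_{i,n}$ is the total reward of arm $i$ in the first $n$ global sweeps. Put $\Lambda=128\ell$.

> **Algorithm 2: Screen-Then-Index**
>
> **Screening.** Perform global sweeps, on a schedule determined by the seed. Stop after the first sweep $\tau$ with $\max_iY_{i,\tau}\ge\Lambda$. Keep the arms with $Y_{i,\tau}\ge\Lambda/16$.
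>
> **Index stage.** Run a fresh copy of $\mathrm{Index}(\infty)$ on the kept arms until round $T$.

We draw the rewards for each kind of pull from separate infinite tables, independent of one another and of the seed.

Let $n_1=\lceil\Lambda/(4\mu^*)\rceil$ and $n_2=\lceil4\Lambda/\mu^*\rceil\le5\Lambda/\mu^*$. Let $G'$ be the event that

- $Y_{i,n_1-1}<\Lambda$ for every $i$;
- $Y_{*,n_2}\ge\Lambda$ and $Y_{*,n_1}\ge\Lambda/16$;
- $Y_{i,n_2}<\Lambda/16$ for every $i$ with $\mu_i\le\mu^*/320$.

By (1), each of these at most $2k+2$ conditions fails with probability at most $e^{-\Lambda/32}=T^{-4}$. So $\Pr(G')\ge1-T^{-2}$. On $G'$ we have $n_1\le\tau\le n_2$, the optimal arm is kept, and every kept arm has mean above $\mu^*/320$.

Both schedules below complete $n$ global sweeps within $4kn$ rounds. On $G'$, screening therefore lasts at most $4kn_2\le20k\Lambda/\mu^*$ rounds, each with gap at most $\mu^*$. Together with Lemma 9, this gives

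$$A\lesssim\sqrt{k/T}+k\ell/T,\qquad m_t\ge\mu^*/640\quad\text{for }t>4kn_2.\tag{8}$$

**Schedule for $N\ge k$.** Draw $s$ uniformly from $\{1,\dots,k\}$. In round $t$ of screening, pull arm $s+t$ modulo $k$.

Fix $t$. With probability at least $\Pr(G')/k$, the event $G'$ holds and the seed schedules the optimal arm for round $t$. The arm pulled is then either optimal or kept, so $m_t\ge\mu^*/(640k)$. Lemma 1(c) with $K=640$ and (8) give

$$R\lesssim\sqrt{k/T}+k\ell\,w(k)/T.\tag{9}$$

The same bound holds with $\lceil\log_2k\rceil$ fair bits reduced modulo $k$, since each residue then has probability at least $1/(2k)$.

**Schedule for $2\le N<k$.** Partition the arms into $g=\lfloor N/2\rfloor$ nonempty blocks of size at most $r=\lceil k/g\rceil\le4k/N$. The seed is a uniformly random pair consisting of a block and a parity, so it takes $2g\le N$ values.

A *local sweep* pulls each arm of the chosen block once. The *anchor* is the arm of that block with the largest total reward over completed local sweeps, with ties broken by arm number. During screening, rounds of the chosen parity pull the anchor. The other rounds alternate between the next pull of a global sweep and the next pull of a local sweep.

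Let $n_3=\lceil8/\mu^*\rceil\le9/\mu^*$ and fix $t>4rn_3$. With probability at least $1/N$, the seed consists of the optimal arm's block and the parity of $t$. Condition on this seed. If screening is still running in round $t$, the anchor is computed from a deterministic number $n\ge n_3$ of local sweeps. Consider these first $n$ sweeps in the local reward table.

- By (1), the optimal arm's total exceeds $n\mu^*/4$, except with probability at most $e^{-2}$.
- By Markov's inequality, the arms with mean below $\mu^*/(16k)$ have combined total below $n\mu^*/4$, except with probability at most $1/4$.

With probability at least $1/4$, both events hold together with $G'$. The arm pulled in round $t$ is then a kept arm, or an anchor with mean at least $\mu^*/(16k)$. Since $N<k$, we conclude that $m_t\gtrsim\mu^*/k^2$ for all $t>4rn_3$.

In the first $4rn_3$ rounds we use $m_t\ge\varepsilon$. Lemma 1(c) with $K=640$ and (8) give

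$$R\lesssim\sqrt{k/T}+x/N+k\ell\,w(k^2)/T.\tag{10}$$

Finally, $w(k^2)\lesssim k^{2q}\ell$, and $T\ge k^{4q+2}$ implies $k^{2q+1/2}\le T^{1/2-1/(8q+4)}$. So the last terms of (9) and (10) are $\lesssim\sqrt{k/T}$. Together with $R\le1$, this completes the proof of Theorem 8. ∎
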